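# Admissible Stein Shrinkage for the Variances in Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein-corrected batch normalization (BN) rescales each channel's sample variance and adds a multiple of the geometric mean over all channels. The added term is a data-dependent version of the usual stabilizing constant $\epsilon$. We ask which such terms are admissible, and answer completely in the gamma model under squared error loss. With $p\ge2$ channels and shape $\alpha$, an estimator $aX_i+T(X)$ with scale-equivariant $T$ can be admissible only if $0\le a\le1/(\alpha+1)$. For each such slope exactly one $T$ is admissible, and it is explicit. When $\alpha^2p\ge2$, which covers every batch with at least three observations per channel, exactly one of these estimators also dominates the standard estimator. To our knowledge, it is the first admissible estimator shown to do so. The geometric-mean formula used in BN is admissible only for two channels with two observations each. Finally, for $\alpha\ge1$, no estimator of the clean variances dominates the standard one under sub-Gaussian attacks of any positive size.

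**Keywords:** Admissibility, Batch normalization, Gamma scale parameters, Stein shrinkage, Adversarial attacks

## 1. Introduction

BN (Ioffe and Szegedy, 2015) divides each centered channel by $\sqrt{\hat\sigma_i^2+\epsilon}$, where $\hat\sigma_i^2$ is the sample variance (SV) of its $n$ entries. Ivolgina, Fletcher and Vemuri (2025) replace the SVs of the $p$ channels by the estimator of Das Gupta (1986),

$$\frac{n}{n+1}\hat\sigma_i^2+\tilde c\,\Big(\prod_{j=1}^p\hat\sigma_j^2\Big)^{1/p},\qquad 0\le\tilde c\le\frac{4n(p-1)}{(n+1)((n-1)p+2)}.\tag{1}$$

The second term is the same in every channel, so it acts as an $\epsilon$ chosen by the data. Their analysis concerns whether this term improves on adding nothing. It leaves open whether the result can itself be improved.

*Our goal is to determine every data-dependent $\epsilon$ that gives an admissible estimator, and then to decide which of these dominate the standard estimator.* For $n\ge3$, the two requirements single out one scale-equivariant formula. It keeps the slope in (1) and the largest value of $\tilde c$, and replaces the geometric mean by a different mean.

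### 1.1 A Brief Note on Shrinkage for Gamma Scales

Let $X_i\sim\mathrm{Gamma}(\alpha,\beta_i)$, $i=1,\dots,p$, be independent, with known shape $\alpha>0$ and unknown scales. The **risk** of an estimator is $R(\delta,\beta)=\mathbb E\|\delta(X)-\beta\|^2$. An estimator *dominates* another if its risk is never larger and somewhere smaller. It is *admissible* if no measurable function of $X$ dominates it.

The standard estimator is $\hat\beta^0=X/(\alpha+1)$. It is admissible for $p=1$ (Karlin, 1958), and Berger (1980) showed that it is inadmissible for $p\ge2$. Das Gupta (1986) obtained the improvement $\hat\beta_i^0+cV$, where $V=(\prod_jX_j)^{1/p}$, along with a larger class. Dey and Gelfand (1987) developed improvements for general scale parameters.

On admissibility, Brown and Hwang (1982) gave sufficient conditions for generalized Bayes rules in exponential families. Farrell, Klonecki and Zontek (1989) characterized the admissible *linear* estimators of gamma scales. Li and Komaki (2026) study gamma models under a different criterion, Kullback–Leibler prediction. For normal means, admissible estimators that dominate the usual one go back to Strawderman (1971). We know of no earlier counterpart for gamma scales under squared error loss.

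### 1.2 Relevance of a Common Offset to BN

For independent Gaussian features, $X_i=\hat\sigma_i^2$ follows the gamma model with $\alpha=(n-1)/2$ and $\beta_i=2\sigma_i^2/n$. We call

$$\delta_i(X)=aX_i+T(X),\qquad T(sx)=sT(x)\quad(s>0),$$

an **offset estimator** with slope $a\in\mathbb R$. The condition on $T$ says that the estimates scale correctly when the whole layer is rescaled. Apart from this, $T$ is any measurable real function. We assume no positivity, symmetry or smoothness.

Section 2 gives the formulas. Section 3 states the results and sketches their proofs, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2. Admissible Shrinkage Applied to BN

Throughout, $p\ge2$ and $m=\alpha p$. For $a>0$ put

$$b=1+1/a,\qquad k=pb-m-2.$$

With $D\sim\mathrm{Dirichlet}(b,\dots,b)$, define

$$M_a(x)=\frac{\mathbb E\,(D\cdot x)^{-m-1}}{\mathbb E\,(D\cdot x)^{-m-2}},\qquad c_a=\frac{p-a(m+2-p)}{m+1},\qquad \hat\beta^{(a)}_i=aX_i+c_aM_a(X).\tag{2}$$

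For $a=0$ we take $M_0$ to be the arithmetic mean. The function $M_a$ is a ratio of Dirichlet averages (Carlson, 1977). It is a weighted average of $D\cdot x$, so it lies between $\min_jx_j$ and $\max_jx_j$.

For $0<a\le1/(\alpha+1)$ we have $k\ge2p-2$, and Appendix A.1 reduces (2) to one-dimensional integrals:

$$\hat\beta^{(a)}_i=a\big(X_i+\tau(X)\big),\qquad \tau(x)=\frac{\int_0^\infty t^{k}\prod_j(x_j+t)^{-b}\,dt}{\int_0^\infty t^{k-1}\prod_j(x_j+t)^{-b}\,dt}.\tag{3}$$

This is the posterior mean when the $\beta_i$ are independent inverse gamma variables with shape $b-\alpha$ and common scale $t$, and $t$ has the improper prior $t^{-3}dt$. The inverse gamma layer is the one behind the moderated variances of Smyth (2004).

We write $\hat\beta^*$ for the member with $a=1/(\alpha+1)$. In the units of BN it reads as follows.

> **Admissible Shrinkage Formula for the Variance**
>
> $$\hat\sigma_i^{2,*}=\frac n{n+1}\left(\hat\sigma_i^2+\frac{\int_0^\infty t^{2p-2}\prod_j(\hat\sigma_j^2+t)^{-(n+3)/2}\,dt}{\int_0^\infty t^{2p-3}\prod_j(\hat\sigma_j^2+t)^{-(n+3)/2}\,dt}\right).$$

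When all the SVs are equal, this agrees with (1) at the largest value of $\tilde c$. The two behave differently when channels are inactive. One vanishing SV sends the geometric mean to zero, whereas the new offset stays positive as long as fewer than $4(p-1)/(n+3)$ SVs vanish.

## 3. Admissibility and Dominance of Offset Estimators

### 3.1 Admissibility for Gamma Distributed Random Variables

Our first result is the classification. The competing estimators are arbitrary and need not be equivariant.

> **Theorem 1 (All admissible offsets).** Let $\alpha>0$ and $p\ge2$. An offset estimator with slope $a$ is admissible if and only if $0\le a\le1/(\alpha+1)$ and it equals $\hat\beta^{(a)}$ almost everywhere.

*Sketch of the Proof.* A separation argument represents each coordinate of an admissible equivariant estimator as a ratio of Laplace transforms. The identities $\delta_i-\delta_j=a(x_i-x_j)$ become differential equations for the underlying measure, and these force a Dirichlet distribution. Slopes above $1/(\alpha+1)$ can be improved where one observation is much larger than the rest. The remaining estimators are admissible by Blyth's method. See Appendices A.2 and A.3.

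**Corollary 2 (The geometric mean).** *For real $a$ and $c$, the estimator $aX_i+cV$ is admissible if and only if*

$$p=2,\qquad\alpha\ge\tfrac12,\qquad a=c=\frac{2}{4\alpha+1}.$$

*In particular, (1) is admissible exactly when $p=n=2$ and $\tilde c$ takes its largest value.*

The proof is in Appendix A.4.

### 3.2 Dominance of the Admissible Estimator

Admissibility alone does not guarantee an improvement on $\hat\beta^0$. Our second result provides one.

> **Theorem 3 (The unique admissible improvement).** Suppose $\alpha^2p\ge2$. Then
> $$R(\hat\beta^*,\beta)<R(\hat\beta^0,\beta)\qquad\text{for all }\beta\in(0,\infty)^p.$$
> Up to null sets, $\hat\beta^*$ is the only offset estimator that is admissible and dominates $\hat\beta^0$.

*Sketch of the Proof.* We write the risk difference exactly as a positive multiple of

$$2(\alpha+1)\,\mathbb E[\tau W]-(m+2)\,\mathbb E[\tau H],$$

where $W$ and $H\ge0$ are sums over pairs of channels. We then show that $\min(\alpha,1)\,\mathbb E[\tau W]<\mathbb E[\tau H]$. This takes two steps: conditioning on the order statistics, and integrating over the gap within each pair. See Appendix A.5.

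### 3.3 Dominance in the Presence of Adversarial Attacks

Ivolgina et al. add an independent sub-Gaussian perturbation with variance proxy $2\varepsilon^2$ to the features, and estimate the clean scales $\beta_i$. Their model includes Gaussian noise of any variance up to $2\varepsilon^2$ in each channel. Under such noise,

$$X_i\sim\mathrm{Gamma}(\alpha,\beta_i+\xi_i),\qquad0\le\xi_i\le\xi:=4\varepsilon^2/n.\tag{4}$$

> **Theorem 4 (No improvement under attack).** Let $\alpha\ge1$ and $\xi>0$. Suppose an estimator of $\beta$ has risk at most that of $\hat\beta^0$ for all parameters in (4). Then it equals $\hat\beta^0$ almost everywhere.

*Sketch of the Proof.* We tie $\xi_i$ to $\beta_i$ so that $\hat\beta^0$ is the posterior mean under a prior to which Blyth's method applies in every dimension. See Appendix A.6.

**Remark.** It follows that the gamma-model dominance theorem of Ivolgina et al. cannot hold for all $\beta$. One can also see this directly. Fix a Gaussian attack and let $\beta\to0$. The risk tends to $\mathbb E\|\delta\|^2$, which increases when $cV>0$ is added.

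## 4. Discussion and Conclusion

Once the slope is fixed, admissibility leaves no freedom in the choice of a scale-equivariant $\epsilon$. Dominance then fixes the slope. The resulting formula has no tuning constant.

The results have the following limits.

- Theorem 3 covers all $n\ge3$, and $n=2$ with $p\ge8$. For $n=p=2$, $\hat\beta^*$ is Das Gupta's estimator, so it dominates there too. We have not proved dominance in the five remaining BN cases, $n=2$ with $3\le p\le7$.
- Admissibility refers to estimators based on the SVs. We do not consider estimators that also use the sample means.
- We do not claim that $\hat\beta^*$ dominates the geometric-mean estimator. The inadmissibility in Corollary 2 comes from a separation argument.
- The theorems concern estimation risk, and we make no claim about the accuracy of trained networks.

Under attack, the choice of target matters. For the variance of the perturbed features, Gaussian attacks preserve the gamma model, so Theorems 1 and 3 apply unchanged. For the clean variance, Theorem 4 rules out any uniform improvement when $n\ge3$.

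## Appendix A. Detailed Proofs

In A.1–A.5 we write $\lambda_i=1/\beta_i$ and $r=\sum_i\lambda_i$. The open unit simplex is $\mathcal S$, and polar coordinates mean $\lambda=rD$ with $D\in\mathcal S$.

### A.1 Preliminaries

For $a>0$ put $d=1/a-\alpha$, so that $k=p(d+1)-2$. Define

$$\pi(\lambda)=r^{-k}\prod_i\lambda_i^{d},\qquad\langle F\rangle=\int_{(0,\infty)^p}F(\lambda)\,r^{-k}\prod_i\lambda_i^{1/a}\,e^{-\lambda\cdot x}\,d\lambda .$$

The posterior mean of $F$ under $\pi$ is $\langle F\rangle/\langle1\rangle$. In polar coordinates, the measure in $\langle\cdot\rangle$ is proportional to

$$r^{m+1}e^{-rD\cdot x}\,dr\;\mathrm{Dirichlet}(b,\dots,b)(dD).\tag{5}$$

Hence $\langle1\rangle$, $\langle1/r\rangle$ and $\langle1/\lambda_i\rangle$ are finite, and $\langle1/r\rangle/\langle1\rangle=M_a/(m+1)$.

Let $F=1$, or let $F$ be Lipschitz with compact support in the open orthant. Integration by parts in $\lambda_i$ gives

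$$\langle F/\lambda_i\rangle=ax_i\langle F\rangle+ak\langle F/r\rangle-a\langle\partial_iF\rangle.\tag{6}$$

Since $c_a=ak/(m+1)$, the choice $F=1$ yields

$$\hat\beta_i^{(a)}=\langle1/\lambda_i\rangle/\langle1\rangle.\tag{7}$$

If $k>0$, insert $r^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-tr}dt$ with $s=k$ and $s=k+1$. Integrating out $\lambda$ gives $k\langle1/r\rangle/\langle1\rangle=\tau$, which proves (3).

**Lemma 5.** *For $a\ge0$, $M_a(1,y)$ has a limit $\ell_a$ as $y\to0$ in $(0,\infty)^{p-1}$. If $a>0$ and $b\le m+2$, then $\ell_a=0$.*

*Proof.* The case $a=0$ is clear. If $b>m+2$, then $\mathbb ED_1^{-m-2}<\infty$ and dominated convergence applies. Otherwise the denominator $Q$ of $M_a$ in (2) tends to infinity by Fatou's lemma. By Jensen's inequality the numerator is at most $Q^{(m+1)/(m+2)}$. ∎

We use the following form of the method of Blyth (1951). Let $X_i\sim\mathrm{Gamma}(\alpha,1/\lambda_i)$ be independent, and let the target be a continuous function $\beta(\lambda)$. Fix a positive continuous prior density $\pi$, possibly improper. A *cutoff* is a Lipschitz function $\chi$, compactly supported in the open orthant, with $\chi\ge1/2$ on $[1,2]^p$. Let $\delta_\chi$ and $f_\chi$ be the posterior mean and marginal density under $\chi^2\pi$.

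**Lemma 6.** *Suppose $\|\delta(x)\|\le C\|x\|$, and suppose that*

$$\mathcal E(\chi)=\int\|\delta-\delta_\chi\|^2f_\chi\,dx$$

*has infimum zero over cutoffs. Then every estimator whose risk is everywhere at most that of $\delta$ equals $\delta$ almost everywhere.*

*Proof.* Let $\delta'$ be such an estimator and put $\delta''=(\delta+\delta')/2$. The parallelogram identity gives $R(\delta)-R(\delta'')\ge\frac14\mathbb E_\lambda\|\delta-\delta'\|^2$. The Bayes risk of $\delta$ under $\chi^2\pi$ is finite and exceeds the minimum by $\mathcal E(\chi)$. Therefore

$$\mathcal E(\chi)\ge\tfrac1{16}\int_{[1,2]^p}\mathbb E_\lambda\|\delta-\delta'\|^2\,\pi\,d\lambda$$

for every cutoff, and the right side must vanish. ∎

Near the faces of the orthant we use $\psi_J(t)=\min\{1,(1+J^{-1}\log t)_+\}$. It increases to $1$ as $J\to\infty$, and

$$\int_0^\infty\psi_J'(t)^2\,t^d\,dt\le1/J\qquad(d\ge1).\tag{8}$$

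### A.2 Proof of Theorem 1: Sufficiency

**The case $a=0$.** Every coordinate of $\hat\beta^{(0)}$ equals $S/(m+1)$, where $S=\sum_iX_i$. If another estimator dominated it, their midpoint would be strictly better at every parameter.

Restrict to $\beta_1=\dots=\beta_p$, where $S\sim\mathrm{Gamma}(m,\beta_1)$ is sufficient. Average the coordinates of the midpoint and condition on $S$. The result dominates $S/(m+1)$ as an estimator of $\beta_1$. This contradicts the admissibility of the standard estimator of a single gamma scale (Karlin, 1958).

**The case $0<a\le1/(\alpha+1)$.** Here $d\ge1$. We combine the cutoff argument of Brown and Hwang (1982) with a symmetrized bound of the kind used by Eaton (1992). Constants $C$ depend only on $a,\alpha,p$.

Write $\mathbb E_x$ for posterior expectation under $\pi$. By (6),

$$\delta_{\chi,i}-\hat\beta^{(a)}_i=\frac{ak\,\mathrm{Cov}_x(\chi^2,1/r)-2a\,\mathbb E_x[\chi\,\partial_i\chi]}{\mathbb E_x\chi^2}.$$

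Let $\tilde\lambda$ be an independent posterior draw, with coordinate sum $\tilde r$, and put $\tilde\chi=\chi(\tilde\lambda)$. Then

$$\mathrm{Cov}_x(\chi^2,1/r)=\tfrac12\mathbb E_x\big[(\chi+\tilde\chi)(\chi-\tilde\chi)(1/r-1/\tilde r)\big].$$

Cauchy–Schwarz, the bound $(1/r-1/\tilde r)^2\le r^{-2}+\tilde r^{-2}$, and symmetry give

$$\mathrm{Cov}_x(\chi^2,1/r)^2\le2\,\mathbb E_x\chi^2\;\mathbb E_x[(\chi-\tilde\chi)^2r^{-2}].$$

Also $(\mathbb E_x[\chi\partial_i\chi])^2\le\mathbb E_x\chi^2\,\mathbb E_x(\partial_i\chi)^2$. Since $f_\chi$ is $\mathbb E_x\chi^2$ times the marginal density under $\pi$,

$$\mathcal E(\chi)\le C\int\mathbb E_\lambda\big[(\chi(\lambda)-\chi(\tilde\lambda))^2\big]r^{-2}\pi\,d\lambda+C\int\|\nabla\chi\|^2\pi\,d\lambda.\tag{9}$$

In the first term, $X$ is drawn given $\lambda$, and then $\tilde\lambda$ is drawn from the posterior given $X$.

With $s=\log r$, the measure $r^{-2}\pi\,d\lambda$ is a multiple of $ds$ times the $\mathrm{Dirichlet}(d+1,\dots,d+1)$ law of $D$. By scale equivariance, $\log\tilde r=s+Z$, where the law of $Z$ given $D$ does not depend on $s$.

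To bound $Z$, take $r=1$. Then $X_i=G_i/D_i$ with $G_i\sim\mathrm{Gamma}(\alpha,1)$. By (5), $\tilde r=G_0/(\tilde D\cdot X)$ with $G_0\sim\mathrm{Gamma}(m+2,1)$. As $\tilde D\cdot X$ lies between the smallest and largest $X_i$,

$$|Z|\le|\log G_0|+\max_{i\ge1}|\log G_i|+\max_i|\log D_i|.$$

Thus $\mathbb EZ^2<\infty$, including the average over $D$.

Now take $\chi=g(\log r)\prod_i\psi_J(\lambda_i)$ with $g(s)=(1-|s|/L)_+$. This is a cutoff for large $L$. Let $J\to\infty$ with $L$ fixed.

The squared difference in (9) is bounded by the integrable function $g(s)^2+g(s+Z)^2$. So the first term tends to

$$C\,\mathbb E\int\big(g(s)-g(s+Z)\big)^2ds\le C\,\mathbb EZ^2\int g'^2=O(1/L).$$

On the support of $g$, $r$ is bounded above and away from zero. By (8), the derivatives of $\psi_J$ therefore contribute nothing to the second term in the limit. The derivative of $g$ contributes at most $C\int g'^2=O(1/L)$. Letting $L\to\infty$ and applying Lemma 6 proves admissibility. ∎

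### A.3 Proof of Theorem 1: Necessity

Let $\delta$ be an admissible offset estimator with slope $a$. Step 1 is an equivariant version of the principle that admissible rules are generalized Bayes (Sacks, 1963; Brown, 1971). We prove it directly, allowing for mass on the boundary.

**Step 1: an integral representation.** Equivariant estimators are determined by their values on $\mathcal S$. Their risks are homogeneous in $\beta$, so it suffices to compare them at $\lambda\in\mathcal S$.

Put $\omega(du)=\prod_iu_i^{\alpha-1}du$ on $\mathcal S$. The risk of $\delta$ is finite somewhere, since otherwise the zero estimator would dominate it. Hence $\delta\in L^2(\omega)$. Define

$$F_\lambda(u)=(m+1)(\lambda\cdot u)^{-m-2}\,\delta(u)-(\lambda\cdot u)^{-m-1}\,\beta .$$

Let $K\subset\mathcal S$ be compact and let $\gamma\in L^2(K,\omega;\mathbb R^p)$. Extend $\gamma$ by zero to $\mathcal S$, and then homogeneously with degree one. Integrating out $\sum_ix_i$ shows that $R(\delta+h\gamma,\beta)-R(\delta,\beta)$ is a positive multiple of

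$$2h\int_K\gamma\cdot F_\lambda\,d\omega+h^2(m+1)\int_K\|\gamma\|^2(\lambda\cdot u)^{-m-2}\,d\omega.$$

The last integral is bounded uniformly in $\lambda\in\mathcal S$, because $\lambda\cdot u\ge\min_iu_i$.

Suppose $0$ were outside the closed convex hull of the $F_\lambda$ in $L^2(K,\omega;\mathbb R^p)$. Separation would give a $\gamma$ with $\int_K\gamma\cdot F_\lambda\,d\omega\le-1$ for all $\lambda$. Then $\delta+h\gamma$ would dominate $\delta$ for small $h>0$.

So $0$ belongs to this hull for every $K$. Exhausting $\mathcal S$ by compact sets and passing to a subsequence, we obtain finitely supported probability measures $\mu_l$ on $\mathcal S$ with

$$\int F_\lambda(u)\,\mu_l(d\lambda)\to0\quad\text{for almost every }u.$$

Evaluating at one such $u$ shows that the measures $\lambda_i^{-1}\mu_l$ have bounded mass. Along a further subsequence, $\mu_l\to\mu$ and $\lambda_i^{-1}\mu_l\to\nu_i$ weakly on the closed simplex. Here $\mu$ is a probability measure, $\lambda_i\nu_i=\mu$, and

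$$(m+1)\,\delta_i(u)\int(\lambda\cdot u)^{-m-2}d\mu=\int(\lambda\cdot u)^{-m-1}d\nu_i\quad\text{a.e.}$$

Extend these measures to the closed orthant in polar coordinates:

$$\bar\mu=r^{m+1}dr\,\mu(dD),\qquad\bar\nu_i=r^m\,dr\,\nu_i(dD).$$

Writing $\mathcal L$ for the Laplace transform, we have

$$\lambda_i\bar\nu_i=\bar\mu,\qquad\delta_i=\mathcal L\bar\nu_i/\mathcal L\bar\mu\quad\text{a.e.}\tag{10}$$

In particular, $\bar\mu$ gives no mass to the faces of the orthant.

**Step 2: identifying the measure.** Since $\delta_i-\delta_j=a(x_i-x_j)$, continuity gives

$$\mathcal L\bar\nu_i-\mathcal L\bar\nu_j=a(x_i-x_j)\,\mathcal L\bar\mu\quad\text{on }(0,\infty)^p.\tag{11}$$

The Laplace transform is injective on tempered distributions supported in the orthant. Hence

$$\bar\nu_i-\bar\nu_j=a(\partial_i-\partial_j)\bar\mu .$$

If $a=0$, the $\bar\nu_i$ coincide. By (10) they are supported on the diagonal, which gives $\delta=\hat\beta^{(0)}$.

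Let $a\ne0$. In the open orthant $\bar\nu_i=\bar\mu/\lambda_i$, so the equation becomes

$$(\partial_i-\partial_j)\Big(\prod_l\lambda_l^{-1/a}\,\bar\mu\Big)=0.$$

These derivatives keep $r$ fixed and span the tangent space of $\mathcal S$. It follows that $\prod_lD_l^{-1/a}\mu(dD)$ is a multiple of Lebesgue measure on $\mathcal S$. Because $\mu/D_i\le\nu_i$ is finite, we must have $1/a>0$. Thus $a>0$ and $\mu=\mathrm{Dirichlet}(b,\dots,b)$.

It remains to exclude boundary mass. The measure $\bar\nu_i-\bar\mu/\lambda_i$ is nonnegative and is carried by $\{\lambda_i=0\}$. By (7), the measures $\bar\mu/\lambda_i$ also satisfy (11). So these $p$ remainders have the same Laplace transform and are equal. They are then carried by the origin, which has no mass. Now (7) and (10) give $\delta=\hat\beta^{(a)}$ almost everywhere.

**Step 3: excluding large slopes.** Suppose $a=1/(\alpha+1)+2h$ with $h>0$. Then $b<\alpha+2\le m+2$. By Lemma 5, for large $L$,

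$$\hat\beta_1^{(a)}\ge\Big(\frac1{\alpha+1}+h\Big)X_1\quad\text{on }A=\Big\{X_1>L\max_{j\ge2}X_j\Big\}.$$

Conditioning on $X_2,\dots,X_p$ and integrating by parts gives

$$(\alpha+1)\beta_1\,\mathbb E[X_1\mathbf 1_A]\le\mathbb E[X_1^2\mathbf 1_A].$$

Subtracting $hX_1\mathbf 1_A$ from the first coordinate therefore changes the risk by

$$\mathbb E\big[\mathbf 1_A\big(h^2X_1^2-2hX_1(\hat\beta_1^{(a)}-\beta_1)\big)\big]\le-h^2\,\mathbb E[X_1^2\mathbf 1_A]<0.$$

This contradicts admissibility. ∎

### A.4 Proof of Corollary 2

Suppose $aX_i+cV$ is admissible. Since $V$ is not a multiple of the arithmetic mean, Theorem 1 and continuity give $0<a\le1/(\alpha+1)$ and $\tau=(c/a)V$.

Differentiating in $x_i$ gives $\partial_i\langle1/\lambda_i\rangle=-\langle1\rangle$. With (3) and (7), this yields

$$-\partial_i\log\langle1\rangle=\frac{b+\partial_i\tau}{x_i+\tau}.$$

Here $\partial_i\tau=\tau/(px_i)$. For $j\ne i$, the derivative of the right side in $x_j$ is

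$$\frac{(1/p-b)\,\tau}{p\,x_j(x_i+\tau)^2}.$$

It must be symmetric in $i$ and $j$. As $b>1$, this means

$$(x_i-x_j)(x_ix_j-\tau^2)=0.$$

Hence $p=2$ and $c=a$. Since $\tau(1,1)=k/(m+1)$, we also get $k=m+1$, that is, $a=2/(4\alpha+1)$. The condition $a\le1/(\alpha+1)$ is then $\alpha\ge1/2$.

Conversely, for these parameters $b=2\alpha+3/2$ and $k=2\alpha+1$. Substituting $t\mapsto x_1x_2/t$ in the numerator of (3) gives $\tau=\sqrt{x_1x_2}$, and Theorem 1 applies.

Finally, (1) corresponds to $a=1/(\alpha+1)$, which equals $2/(4\alpha+1)$ only for $\alpha=1/2$. Then $n=2$ and $\tilde c=c=2/3$, the upper endpoint in (1). ∎

### A.5 Proof of Theorem 3

Here $b=\alpha+2$, $k=2p-2$ and $pb-k=m+2$. For fixed $x$, let $\mathbb E_\rho$ denote expectation under the density

$$\rho(t)\propto t^{k-1}\prod_j(x_j+t)^{-b},$$

so that $\tau=\mathbb E_\rho t$. Define

$$z_i(t)=\frac{x_i}{x_i+t},\qquad\zeta_i=\frac{b\,\mathbb E_\rho z_i}{m+2},\qquad w_i=\frac{x_i\,\partial_i\tau}{\tau}.$$

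**Step 1: properties of the weights.** The derivatives of $t\rho(t)$ and $t^2\rho(t)$ integrate to zero. Using $tz_i=x_i(1-z_i)$ and writing $S=\sum_ix_i$, we obtain

$$\sum_i\zeta_i=1,\qquad(m+1)\tau=b\sum_i\mathbb E_\rho[tz_i]=bS-(m+2)\sum_i\zeta_ix_i.\tag{12}$$

Differentiation under the integral gives $x_i\partial_i\tau=-b\,\mathrm{Cov}_\rho(t,z_i)>0$. So $\tau$ increases in each coordinate, and $\sum_iw_i=1$ by homogeneity. The same formula gives

$$\frac{w_i}{\zeta_i}=(m+2)\Big(1-\frac{t_i}{\tau}\Big),\qquad t_i=\frac{\mathbb E_\rho[tz_i]}{\mathbb E_\rho z_i}.$$

If $x_i>x_j$, then $z_i>z_j$. Moreover $z_i/z_j$ increases in $t$, so $t_i\ge t_j$. Thus

$$x_i>x_j\quad\Longrightarrow\quad\zeta_i>\zeta_j\ \text{ and }\ w_i/\zeta_i\le w_j/\zeta_j.\tag{13}$$

For $l\ne i$ we have $x_i\partial_i\mathbb E_\rho z_l=-b\,\mathrm{Cov}_\rho(z_l,z_i)\le0$, since both functions decrease in $t$. As the $\zeta_l$ sum to one,

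$$\zeta_i-\zeta_j\ \text{ is nondecreasing in }x_i\qquad(j\ne i).\tag{14}$$

**Step 2: the risk identity.** Put

$$\begin{aligned}
H&=\sum_{i<j}(X_i-X_j)(\zeta_i-\zeta_j)=p\sum_iX_i\zeta_i-S,\\
U&=\sum_{i<j}(\beta_i-\beta_j)(\zeta_i-\zeta_j)=p\sum_i\beta_i\zeta_i-B,\\
W&=\sum_{i<j}(\beta_i-\beta_j)(w_i-w_j)=p\sum_i\beta_iw_i-B,
\end{aligned}$$

where $B=\sum_i\beta_i$. By (13), $H\ge0$. By (12),

$$p(m+1)\tau=kS-(m+2)H.\tag{15}$$

Since $0<x_i\partial_i\tau\le\tau\le CS$, all expectations below are finite. Integration by parts gives the gamma Stein identity $\mathbb E[X_i\tau]=\beta_i\mathbb E[(\alpha+w_i)\tau]$. Summing over $i$,

$$p\,\mathbb E[S\tau]=(m+1)B\,\mathbb E\tau+\mathbb E[\tau W].\tag{16}$$

Let $\Delta=R(\hat\beta^*,\beta)-R(\hat\beta^0,\beta)$. Expanding the loss,

$$(\alpha+1)^2\Delta=\mathbb E\big[p\tau^2+2S\tau-2(\alpha+1)B\tau\big].$$

Apply (15) to one factor of $\tau^2$, note that $k+2(m+1)=2p(\alpha+1)$, and then apply (16). The terms in $B\,\mathbb E\tau$ cancel, leaving

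$$(m+1)(\alpha+1)^2\Delta=2(\alpha+1)\,\mathbb E[\tau W]-(m+2)\,\mathbb E[\tau H].\tag{17}$$

**Step 3: $\mathbb E[\tau W]\le\mathbb E[\tau U]$.** Condition on the order statistics $x_{(1)}<\dots<x_{(p)}$. They determine $\tau$. They also determine the value $v_l$ of $w_i-\zeta_i$ for the channel $i$ of rank $l$.

We have $\sum_lv_l=0$. By (13), there is a rank $l_0$ with $v_l\ge0$ for $l\le l_0$ and $v_l\le0$ for $l>l_0$.

Let $\sigma(l)$ be the channel of rank $l$, and let $\bar\beta_l$ be the conditional mean of $\beta_{\sigma(l)}$. The conditional probability of $\sigma$ is proportional to $\exp(-\sum_l\lambda_{\sigma(l)}x_{(l)})$. Given two ranks, pair the permutations that differ by exchanging them. In each pair, the permutation placing the larger scale at the higher rank is at least as likely as the other. Hence $\bar\beta_l$ is nondecreasing in $l$.

The conditional mean of $W-U$ is therefore

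$$p\sum_l\bar\beta_lv_l=p\sum_l(\bar\beta_l-\bar\beta_{l_0})v_l\le0.$$

Multiplying by $\tau$ and averaging proves the claim.

**Step 4: $\kappa\,\mathbb E[\tau U]<\mathbb E[\tau H]$ for $\kappa=\min(\alpha,1)$.** Take a pair of channels, labelled so that $\beta_i\ge\beta_j$, and condition on all other coordinates. The function $\phi(x_i,x_j)=\tau(\zeta_i-\zeta_j)$ is antisymmetric. By Step 1, $\phi(v+s,v)$ is positive and nondecreasing in $s>0$.

Use the variables $v=\min(x_i,x_j)$ and $s=|x_i-x_j|$, and put $f(s)=(v+s)^{\alpha-1}\phi(v+s,v)$. The conditional expectations of $(X_i-X_j)\phi$ and of $\phi$ are obtained by integrating, respectively,

$$\int_0^\infty sf(s)\big(e^{-\lambda_is}+e^{-\lambda_js}\big)ds\quad\text{and}\quad\int_0^\infty f(s)\big(e^{-\lambda_is}-e^{-\lambda_js}\big)ds$$

against the same positive multiple of $v^{\alpha-1}e^{-(\lambda_i+\lambda_j)v}dv$.

The function $s^{1-\kappa}f(s)$ is nondecreasing. For $\alpha\ge1$ this is immediate, and for $\alpha<1$ the function equals $(s/(v+s))^{1-\alpha}\phi(v+s,v)$. It is therefore nonnegatively correlated with $s$ under $\mathrm{Gamma}(\kappa,\beta_i)$. This gives

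$$\int_0^\infty sf\,e^{-\lambda_is}ds\ \ge\ \kappa\beta_i\int_0^\infty f\,e^{-\lambda_is}ds\ >\ \kappa(\beta_i-\beta_j)\int_0^\infty f\,\big(e^{-\lambda_is}-e^{-\lambda_js}\big)ds.$$

Hence $\mathbb E[(X_i-X_j)\phi]>\kappa(\beta_i-\beta_j)\mathbb E\phi$. Summing over pairs proves the claim.

**Step 5: dominance.** By (17) and Steps 3 and 4,

$$(m+1)(\alpha+1)^2\Delta<\Big(\frac{2(\alpha+1)}{\kappa}-(\alpha p+2)\Big)\mathbb E[\tau H].$$

For $\alpha\ge1$ the bracket is nonpositive because $p\ge2$. For $\alpha<1$ it equals $(2-\alpha^2p)/\alpha\le0$. Thus $\Delta<0$.

**Step 6: uniqueness.** By Theorem 1, it suffices to show that $\hat\beta^{(a)}$ does not dominate $\hat\beta^0$ when $0\le a<1/(\alpha+1)$.

Let $\beta=(1,h,\dots,h)$ with $h\to0$. The risk of $\hat\beta^0$ tends to $1/(\alpha+1)$. By Lemma 5 and dominated convergence, the risk of $\hat\beta^{(a)}$ tends to

$$\mathbb E\big((a+c_a\ell_a)X_1-1\big)^2+(p-1)(c_a\ell_a)^2\,\mathbb EX_1^2 .$$

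The first term is at least $1/(\alpha+1)$, with equality only if $a+c_a\ell_a=1/(\alpha+1)$. In that case the second term is positive. So the limit always exceeds $1/(\alpha+1)$. ∎

### A.6 Proof of Theorem 4

For $\lambda\in(0,\infty)^p$ set

$$\xi_i=\frac{\xi}{1+\xi\lambda_i}\in(0,\xi),\qquad\beta_i=\frac1{\lambda_i}-\xi_i>0.$$

These parameters belong to (4), and $X_i\sim\mathrm{Gamma}(\alpha,1/\lambda_i)$. Take

$$\pi(\lambda)=\prod_iq(\lambda_i),\qquad q(t)=t(1+\xi t)^{-\alpha-1}.$$

Then $\partial_i\log(\lambda_i^\alpha\pi)=(\alpha+1)\beta_i$. With $\mathbb E_x$ denoting posterior expectation under this prior, integration by parts gives

$$\delta_{\chi,i}=\frac{x_i}{\alpha+1}-\frac2{\alpha+1}\,\frac{\mathbb E_x[\chi\,\partial_i\chi]}{\mathbb E_x\chi^2}.$$

For $\delta=\hat\beta^0$, Cauchy–Schwarz now yields

$$\mathcal E(\chi)\le\frac4{(\alpha+1)^2}\int\|\nabla\chi\|^2\pi\,d\lambda .$$

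Since $\alpha\ge1$, we have $q(t)\le\min\{t,\xi^{-2}t^{-1}\}$, so $\int_0^Lq=O(\log L)$. Choose

$$\chi=\prod_i\psi_{L^2}(\lambda_i)\,(1-\lambda_i/L)_+,$$

which is a cutoff for large $L$. By (8),

$$\int\|\nabla\chi\|^2\pi\,d\lambda=O\big(L^{-2}(\log L)^p\big)\to0.$$

Lemma 6 completes the proof. ∎

## References

- Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.* 8, 545–571.
- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
- Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1. Academic Press.
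- Carlson, B. C. (1977). *Special Functions of Applied Mathematics*. Academic Press.
- Das Gupta, A. (1986). Simultaneous estimation in the multiparameter gamma distribution under weighted quadratic losses. *Ann. Statist.* 14, 206–219.
- Dey, D. K. and Gelfand, A. E. (1987). Improved estimators in simultaneous estimation of scale parameters. Technical Report 399, Department of Statistics, Stanford University.
- Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1147–1179.
- Farrell, R. H., Klonecki, W. and Zontek, S. (1989). All admissible linear estimators of the vector of gamma scale parameters with application to random effects models. *Ann. Statist.* 17, 268–281.
- Ioffe, S. and Szegedy, C. (2015). Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*.
- Ivolgina, S., Fletcher, P. T. and Vemuri, B. C. (2025). Admissibility of Stein shrinkage for batch normalization in the presence of adversarial attacks. arXiv:2507.08261.
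- Karlin, S. (1958). Admissibility for estimation with quadratic loss. *Ann. Math. Statist.* 29, 406–436.
- Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
- Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34, 751–768.
- Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* 3, Article 3.
- Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.
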